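# Approximate Reward-Free Exploration: A Phase Transition at Ratio $\sqrt S$

Claude

*Autonomous unpublished manuscript*

## Abstract

In reward-free exploration, an agent explores an MDP once and must then return a near-optimal policy for every reward function. The number of episodes this takes is quadratic in the number of states $S$, whereas for a single reward it is linear. We ask how much of the extra factor can be saved if the policies need only be optimal up to a ratio $\alpha$, meaning $V^\star\le\alpha V^\pi+\epsilon$.

We determine the answer up to logarithms and factors polynomial in the horizon. With $A$ actions, the sample complexity is $S^2A/(\epsilon(\alpha-1+\epsilon))$ for $1\le\alpha\lesssim\sqrt S$, and $S^{3/2}A/(\epsilon\sqrt\alpha)$ for $\sqrt S\lesssim\alpha\lesssim S$. The two branches do not meet. Near $\alpha=\sqrt S$, the cost falls from $S^{3/2}A/\epsilon$ to $S^{5/4}A/\epsilon$. A polynomial-time algorithm attains both branches.

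## 1 Introduction

Jin, Krishnamurthy, Simchowitz and Yu (2020) introduced reward-free reinforcement learning. They showed that, up to logarithms, horizon factors and lower-order terms, $S^2A/\epsilon^2$ episodes are necessary and sufficient for $\epsilon$-optimal planning under all rewards. This is $S$ times the cost of one reward.

Their paper contains a second guarantee that holds for all rewards. Their exploration policy $\mu$ visits every action at every $\delta$-significant state with at least $1/(2SAH)$ times the largest possible probability, where $H$ is the horizon. Summing against a reward $r$ gives
$$V^\star(r)\le 2SAH\cdot V^\mu(r)+SH\delta .$$
Coverage is thus reward-free planning with a large approximation ratio, and their main theorem is reward-free planning with ratio one. Their lower bound says nothing about ratio two, since its hard transitions are nearly uniform and all actions there have almost the same value. This leads to our question:

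**How many reward-free episodes are needed to be within a factor $\alpha$ of optimal for every reward?**

**Our Contributions.** We give matching upper and lower bounds (Theorems 3.1 and 4.1). Up to logarithms and $\mathrm{poly}(H)$ factors, both in the costs and in the ranges, they are as follows.

| Ratio | Episodes |
|---|---|
| $1\le\alpha\le2$ | $S^2A/(\epsilon(\alpha-1+\epsilon))$ |
| $2\le\alpha\lesssim\sqrt S$ | $(SA/\epsilon)\cdot S/\alpha$ |
| $\sqrt S\lesssim\alpha\lesssim S$ | $(SA/\epsilon)\cdot\sqrt{S/\alpha}$ |

A constant ratio saves nothing in $S$. Beyond that, ratio and episodes trade one for one until $\alpha\approx\sqrt S$, where the cost drops by a factor of $S^{1/4}$. For example, fix $A$ and $\epsilon$, let $H$ be a large multiple of $\log S$, and put $\alpha=S^x$. The complexity is $S^{2-x+o(1)}$ for $0\le x<\frac12$ and $S^{(3-x)/2+o(1)}$ for $\frac12<x<1$.

**Technical Novelty.** To see where the drop comes from, let the reward be the indicator of a set $T$ that some policy reaches with constant probability. There are two cheap responses.

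- A well-spread policy earns about $|T|/S$, which suffices if $|T|\ge S/\alpha$.
- A policy aimed at the best single state of $T$ earns about $1/|T|$, which suffices if $|T|\le\alpha$.

For $\alpha<\sqrt S$, some sizes escape both responses. These force the agent to *learn* distributions supported on $S/\alpha$ states. For $\alpha>\sqrt S$, no size escapes. The agent then only has to *detect* policies that concentrate on $S/\alpha$ poorly served states, and collisions reveal those after $\sqrt{S/\alpha}$ samples.

The obstacle is that there are exponentially many policies to test, and the collisions of one policy may come from different state-action pairs. We turn a batch of successors of a single pair into a reward function and plan for it. A high value yields better policies for individual states, and this progress pays for the test. A low value bounds the overlap of that pair with all policies at once.

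**Related work.** For $\alpha=1$, the bound of Jin et al. was improved by Kaufmann et al. (2021), and then to $\tilde O(H^3S^2A/\epsilon^2)$ by Ménard et al. (2021). Ridel and Cohen (2026) proved the matching lower bound. A leading term linear in $S$ is known when the rewards come from a small family fixed independently of the data (Zhang et al., 2020; Li et al., 2024; Ridel and Cohen, 2026; Chen and Zhang, 2026). We keep all rewards and relax the ratio instead. We know of no earlier study of this trade-off, and of no earlier subquadratic bound for all rewards in our range of ratios.

Our covers, and the inverse-count rewards that produce them, follow Ridel and Cohen, whose construction takes $\tilde O(S^2AH^4/\epsilon)$ episodes. Related objectives appear in Hazan et al. (2019) and Li et al. (2024). Discarding episodes that leave a known region is also standard (Qiao et al., 2022).

To build covers at a cost linear in $S$, we reuse samples through a stability argument, an idea from adaptive data analysis (Dwork et al., 2015). Our estimator combines private multiplicative weights (Hardt and Rothblum, 2010) with per-element charging (Kaplan et al., 2021). Ghazi et al. (2025) used this combination to obtain relative error for a query family given in advance. We need adaptive queries and accuracy for the population, so we prove our version in full.

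A square-root ratio is familiar from approximating submodular and XOS set functions (Goemans et al., 2009; Badanidiyuru et al., 2012), and $T\mapsto\max_\pi\Pr^\pi(s_h\in T)$ is XOS. Those results concern value queries and sketch size rather than episodes. Collision testing goes back to Goldreich and Ron (2000).

## 2 Preliminaries

An episodic MDP has a set $\mathcal S$ of $S$ states, $A$ actions, horizon $H$, and unknown transitions $\mathbb P_h(s'|s,a)$. A reward function $r$ has values $r_h(s,a)\in[0,1]$. Policies may be randomized and history-dependent. We write $V^\pi(r)$ for the expected total reward and $V^\star(r)=\max_\pi V^\pi(r)$. The initial state $s_1$ is fixed. A random initial state is handled by prepending one step.

**Definition 2.1.** A policy $\pi$ is *$(\alpha,\epsilon)$-optimal* for $r$ if $V^\star(r)\le\alpha V^\pi(r)+\epsilon$. An algorithm with budget $K$ runs at most $K$ episodes without rewards and outputs a map $r\mapsto\hat\pi_r$. It is *$(\alpha,\epsilon,p)$-correct* if, in every MDP, with probability at least $1-p$, the policy $\hat\pi_r$ is $(\alpha,\epsilon)$-optimal for all $r$ simultaneously.

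The additive term allows for rewards on states that are almost unreachable. The case $\alpha=1$ is the usual reward-free problem.

Throughout, $\iota=\log(SAH/(p\epsilon))$ and $L=\lceil c_0\iota\rceil$ for a large absolute constant $c_0$. We write *whp* for "with probability at least $1-2e^{-L}$".

Suppose an event of probability $P$ has frequency $\hat P$ in $n$ independent trials. For $\zeta\in(0,1]$, its *$\zeta$-lower estimate* is $\underline P=(\hat P-\frac{2L}{\zeta n})_+/(1+\frac\zeta2)$. Bernstein's inequality gives $|\hat P-P|\le\frac\zeta2P+\frac{2L}{\zeta n}$ whp, and then
$$(1-\zeta)P-\frac{4L}{\zeta n}\le\underline P\le P.\tag{1}$$

## 3 Main Results

**Theorem 3.1.** There is an absolute constant $c$ with the following property. For $1\le\alpha\le S$, $\epsilon\in(0,1]$ and $p\in(0,\frac12]$, there is a polynomial-time $(\alpha,\epsilon,p)$-correct algorithm with budget
$$cH^9\iota^6\cdot\frac{SA}{\epsilon}\cdot\frac{S}{\alpha-1+\epsilon}.$$
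If $\alpha\ge cH\sqrt{S\iota}$, the budget improves to
$$cH^9\iota^6\cdot\frac{SA}{\epsilon}\cdot\sqrt{\frac S\alpha}.$$

We have not optimized the power of $H$. At $\alpha=1$ it is worse than what is known.

Call the ratio *large* if $\alpha\ge1088H\sqrt{LS}$, and *small* otherwise. Set
$$\kappa=144L,\quad \gamma=\frac{\epsilon}{2^{12}H^3LS},\quad \ell_0=\frac{\epsilon}{\alpha H},\quad \eta=\min\Big\{\frac13,\ \alpha-1+\frac{\epsilon}{4H}\Big\},\quad \zeta=\frac{\eta}{(1+\eta)H}.$$
The *resolution* is $w=\alpha\gamma/(4H)$ for small ratios and $w=\gamma\sqrt{\alpha S}$ for large ratios. In both cases $w\le\gamma S$.

**Algorithm overview.**

1. For each step, find a policy that spreads over the reachable states.
2. Estimate the transitions from below, at resolution $w$. For large ratios, also audit the data for collisions, and record policies aimed at single states.
3. Given a reward, follow one of the stored policies up to some step, and then act greedily in the estimated model.

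### 3.1 Exploration Phase

The algorithm builds sets $G_1,\dots,G_H\subseteq\mathcal S$ in order. An episode is *alive at step $h$* if $s_i\in G_i$ for all $i<h$. Let $d_h^\pi(s)$ be the probability under $\pi$ of being alive at step $h$ in state $s$, and define $d_h^\pi(s,a)$ likewise. Then
$$d_{h+1}^\pi(s')=\sum_{s\in G_h,\,a}d_h^\pi(s,a)\,\mathbb P_h(s'|s,a).\tag{2}$$
As $\pi$ varies, the vectors $d_h^\pi$ form a polytope, so all maxima over $\pi$ below are attained.

**Definition 3.2.** A *cover* of step $h$ consists of a set $G_h$, known weights $m_h$ on $G_h$, and a policy $\mu_h$. They must satisfy $\gamma\le m_h(s)\le d_h^{\mu_h}(s)$ on $G_h$ and, for every $\pi$,
$$\sum_{s\notin G_h}d_h^\pi(s)\le\kappa\gamma S,\qquad \sum_{s\in G_h}\frac{d_h^\pi(s)}{m_h(s)}\le\kappa S.$$

A *solver* for step $h$ takes a query $f\in[0,1]^{\mathcal S}$ and returns a policy $\pi$ and a number $z$ with
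$$\tfrac12\max_{\pi'}\langle d_h^{\pi'},f\rangle-\tfrac w4\ \le\ z\ \le\ \langle d_h^\pi,f\rangle.\tag{3}$$
Section 3.3 builds this solver from covers of the earlier steps. Once built, it needs no further episodes.

Let $\Gamma=\lceil4L/\zeta\rceil$, $T_0=\lceil L/\gamma\rceil$ and $T_1=\lceil56\Gamma SAL/w\rceil$.

**Algorithm 1 (Explore).**

*Stage I.* Set $G_1=\{s_1\}$ and $m_1(s_1)=1$, with $\mu_1$ arbitrary. For $h=2,\dots,H$:

1. Build the solver for step $h$, and set all counts $N(s)$ to $0$.
2. Repeat $T_0$ times: query $f=1/(1+N)$, run the returned policy once, and increment $N(s_h)$ if the episode is alive at step $h$.
3. Set $G_h=\{s:N(s)\ge8L\}$ and $m_h=\gamma N/(8L)$. Let $\mu_h$ be the uniform mixture of the $T_0$ policies.

*Stage II.* For $h=1,\dots,H-1$, initialize $b_h(s)=1$ and $\underline{\mathbb P}_h(\cdot|s,a)=0$ for $s\in G_h$, and $\ell_{h+1}=\ell_0$ on $G_{h+1}$. Each pair $(s,a)$ has a buffer of capacity $2\Gamma b_h(s)$. Repeat $T_1$ times:

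1. Query the step-$h$ solver with $f=\mathbf 1_{G_h}/b_h$, and run the returned policy.
2. If the episode is alive at step $h$ in a state $s\in G_h$, play an action whose buffer is not full. Append the next state to that buffer, unread.
3. If all buffers of $s$ are now full:
   - For large ratios, *audit* every action at $s$. If some audits fail, *repair* one of them.
   - If no audit failed, double $b_h(s)$ and replace each $\underline{\mathbb P}_h(s'|s,a)$ by its $\zeta$-lower estimate from the buffer.
   - Empty the buffers of $s$.

*Audit of $(s,a)$.* Let $B$ be the set of states of $G_{h+1}$ that occur among the first $2b_h(s)$ entries of the buffer. Query the step-$(h+1)$ solver with
$$f=\omega\mathbf 1_B,\qquad\text{where }\ \omega=\frac{\gamma\ell_0}{m_{h+1}\ell_{h+1}}\le1,$$
and receive $(\pi,z)$. The audit fails if $z>8\langle\ell_{h+1},f\rangle+w$.

*Repair.* Let $\pi$ be the policy from the failed audit. For $j=1,2,4,\dots$ up to $S$, run $\pi$ for $\lceil64jL^2/w\rceil$ episodes and form $\frac12$-lower estimates $\underline d$ of $d_{h+1}^\pi$. If at least $j$ states $s'\in G_{h+1}$ have $\underline d(s')\ge2\ell_{h+1}(s')$, double $\ell_{h+1}$ at these states, record $\pi$ as their *witness* $\pi_{h+1,s'}$, and end the repair. If no $j$ succeeds, abort.

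With the final values of $b_h$, define
$$R_h(s'|s,a)=\min\Big\{\mathbb P_h(s'|s,a),\frac1{b_h(s)}\Big\},\qquad u_{h+1}^\pi(s')=\sum_{s\in G_h,\,a}d_h^\pi(s,a)R_h(s'|s,a).$$
The vector $u_h^\pi$ is the part of the flow into step $h$ that the estimated model may miss.

**Theorem 3.3.** Algorithm 1 uses $O\big((H^5L^5+H^2L^2/\eta)SA/w\big)$ episodes. With probability at least $1-p$ it does not abort, and the following hold for all policies $\pi$ and all steps at which the quantities are defined.

1. $(G_h,m_h,\mu_h)$ is a cover.
2. For $s\in G_h$, we have $(1-\zeta)\mathbb P_h-R_h\le\underline{\mathbb P}_h\le\mathbb P_h$ entrywise. Every entry of $u_h^\pi$ is at most $w$.
3. Each $s\in G_h$ either has $\ell_h(s)=\ell_0$, or has a witness with $d_h^{\pi_{h,s}}(s)\ge\ell_h(s)$.
4. For large ratios, $\displaystyle\sum_{s\in G_h}\frac{u_h^\pi(s)^2}{m_h(s)\ell_h(s)}\le\frac{\alpha^2}{16H^2}$.

Part 2 bounds the missed flow in the maximum norm. Part 4, which comes from the audits, bounds it in a weighted Euclidean norm at the same order of cost. This is the source of the square root in Theorem 3.1.

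### 3.2 Planning Phase

**Algorithm 2 (Plan).** Given $r$, set $\underline V_{H+1}=0$, set $\underline V_h=0$ outside $G_h$, and for $s\in G_h$ compute
$$\underline V_h(s)=\max_a\big\{r_h(s,a)+\langle\underline{\mathbb P}_h(\cdot|s,a),\underline V_{h+1}\rangle\big\}.$$
Let $\tilde\pi$ be the greedy policy. Consider two kinds of candidates:

- For each $h$, follow $\mu_h$ before step $h$ and $\tilde\pi$ from then on. The score is $\langle m_h,\underline V_h\rangle$.
- For each witness $\pi_{h,s}$, follow it before step $h$ and $\tilde\pi$ from then on. The score is $\ell_h(s)\underline V_h(s)$.

Return a candidate $\hat\pi_r$ with the highest score $v$.

**Theorem 3.4.** On the event of Theorem 3.3, every reward $r$ satisfies $v\le V^{\hat\pi_r}(r)$ and $V^\star(r)\le\alpha v+\epsilon$.

The proof uses a one-sided simulation lemma.

**Lemma 3.5.** Let $\pi^\star$ be optimal for $r$, and let $E=\sum_{h=2}^H\langle u_h^{\pi^\star},\underline V_h\rangle$. On the event of Theorem 3.3,
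$$V^\star(r)\le\frac\epsilon4+(1+\eta)\big(\underline V_1(s_1)+E\big).$$

*Proof of Theorem 3.4.* Rewards are nonnegative and $\underline{\mathbb P}\le\mathbb P$. By backward induction, the true value of $\tilde\pi$ from $(h,s)$ is at least $\underline V_h(s)$. By parts 1 and 3 of Theorem 3.3, every candidate therefore earns at least its score. This proves the first claim. By the choice of $v$,
$$\underline V_1(s_1)\le v,\qquad\langle m_h,\underline V_h\rangle\le v,\qquad \ell_h(s)\underline V_h(s)\le v+H\ell_0=v+\frac\epsilon\alpha.\tag{4}$$

If $\alpha<2$, then $E\le H^2Sw\le\epsilon/4$. Also $(1+\eta)v\le\alpha v+\epsilon/4$, because $v\le H$. Lemma 3.5 gives the second claim.

If $\alpha\ge2$, it suffices to show $E\le(\alpha v+\epsilon)/4$. Indeed, Lemma 3.5 then gives $V^\star(r)\le\frac{4+\alpha}3v+\frac{7\epsilon}{12}\le\alpha v+\epsilon$.

For small ratios, $u_h^{\pi^\star}\le w\le(w/\gamma)m_h$ on $G_h$. Hence $E\le Hwv/\gamma=\alpha v/4$.

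For large ratios, Cauchy–Schwarz, part 4 and (4) give
$$\langle u_h^{\pi^\star},\underline V_h\rangle^2\le\sum_{s\in G_h}\frac{u_h^{\pi^\star}(s)^2}{m_h(s)\ell_h(s)}\cdot\sum_{s\in G_h}m_h(s)\ell_h(s)\underline V_h(s)^2\le\frac{\alpha^2}{16H^2}\Big(v+\frac\epsilon\alpha\Big)^2.$$
Take square roots and sum over $h$. ∎

### 3.3 A Reusable Solver

The queries of Algorithm 1 depend on earlier answers, so concentration for a fixed query does not apply to them. A union bound over all queries would restore the factor $S$. We instead protect the samples of each state-action pair with the following estimator. For a vector $P$, write $P(f)=\langle P,f\rangle$.

**Lemma 3.6.** Let $\xi,\tau,\delta\in(0,\frac12]$, $J\ge1$, and $\Lambda=\lceil c_1\log(SJ/(\xi\tau\delta))\rceil$ for a large absolute constant $c_1$. There are a number $n=O(\Lambda^4/(\xi^3\tau))$ and a polynomial-time estimator with the following guarantee.

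The estimator receives independent counts $N(s)\sim\mathrm{Poi}(nP(s))$ for an unknown distribution $P$ on $\mathcal S$. It answers $J$ queries $f\in[0,1]^{\mathcal S}$ with numbers in $[0,1]$. Queries may depend on $P$, on earlier answers, and on independent randomness. With probability at least $1-\delta$, every answer lies in $[(1-\xi)P(f)-\tau,\ P(f)]$.

**Proposition 3.7.** The solver for step $h+1$ can be built from the solver for step $h$ and a cover of step $h$, using $O(H^4L^5SA/w)$ further episodes. Except with probability $O(SAHe^{-L})$, every answer given during Algorithm 1 satisfies (3), provided the covers used to build that solver are valid.

## 4 Lower Bound

**Theorem 4.1.** There is an absolute constant $C$ with the following property. Let $A\ge2$, $S\ge C\log_2A$, $H\ge C\log_2S$, $\epsilon\in(0,1]$ and $1\le\alpha\le S/C$. Every $(\alpha,\epsilon,\frac12)$-correct algorithm has budget
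$$K=\Omega\Big(\frac{SA}{\epsilon}\sqrt{\frac S\alpha}\Big).$$
If also $\alpha\le C^{-1}\sqrt{S/\log(SA)}$, then
$$K=\Omega\Big(\frac{SA}{\epsilon}\cdot\frac{S}{\alpha-1+\epsilon}\Big).$$

As in Jin et al., the instances start with a deterministic binary tree. Its number of leaves $n$ is the largest power of two not exceeding $S/4$. Call a leaf together with an action an *arm*. There are $M=nA$ arms, and each episode plays exactly one.

Let $q=\lceil16\alpha\rceil$ and $k=\lfloor S/(2q)\rfloor$. Besides the tree, there are an absorbing sink and $kq$ absorbing *outcomes* $(i,c)$, with index $i\in[k]$ and color $c\in[q]$. Any remaining states are unreachable. Put $H'=H-\log_2n-1\ge H/2$ and $\theta=5\epsilon/H'$. Each arm leads to an outcome with probability $\theta$, and otherwise to the sink. Arms are of two types:

- A *uniform arm* draws its outcome uniformly.
- An arm with *coloring* $\phi:[k]\to[q]$ draws $i$ uniformly and moves to $(i,\phi(i))$.

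For $g:[k]\to[q]$, the reward $r_g$ is one on the outcomes $(i,g(i))$ and zero elsewhere.

### 4.1 Small Ratios Require Learning

Give every arm an independent random coloring. We will reward the unseen outcomes of one arm, in such a way that the reward carries no information about which arm was chosen.

**Lemma 4.2.** Under the conditions of Theorem 4.1, if $\alpha\le C^{-1}\sqrt{S/\log(SA)}$, then $K>Mk/(20\theta)$.

The argument needs every other arm to agree with $g$ on only an $O(1/q)$ fraction of the indices. A single chance agreement already contributes $1/k$. So it needs $k\gtrsim q$, that is, $\alpha\lesssim\sqrt S$.

### 4.2 Large Ratios Require Testing

Now color one random arm and leave the others uniform. The colored arm looks uniform until it repeats an index.

**Lemma 4.3.** Under the conditions of Theorem 4.1, $K>M\sqrt k/(30\theta)$.

Ratios very close to one are handled by a reduction to the lower bound of Jin et al. The proofs are in Appendix B.

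## 5 Conclusion

The extra factor $S$ in reward-free exploration can be exchanged for approximation ratio. Below $\sqrt S$ the cost is that of learning transitions, and above $\sqrt S$ it is that of testing them.

The dependence on the horizon remains open. Our bounds differ by a polynomial in $H$, and they locate the transition only between $\sqrt{S/\log(SA)}$ and $H\sqrt{S\iota}$, up to constants. It would also be interesting to know whether a similar transition occurs with function approximation.

## Appendix A: Proofs for the Main Results

We use the following form of the Chernoff bound. Let $X$ be a finite sum of adapted variables $X_t\in[0,1]$, and let $\bar X$ be the sum of their conditional means. For any $L>0$, each of
$$X\le2\bar X+L,\qquad\bar X\le2X+2L\tag{5}$$
holds with probability at least $1-e^{-L}$. This follows from the conditional bound $\mathbb Ee^{\pm X_t}\le\exp((e^{\pm1}-1)\mathbb EX_t)$.

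The same inequalities hold for negatively associated summands, with $\bar X=\mathbb EX$. The indicators of which states occur in an i.i.d. sample are negatively associated (Dubhashi and Ranjan, 1998).

Altogether we invoke $(2SAHL/\epsilon)^{O(1)}$ events that hold whp. For large $c_0$, they all hold with probability at least $1-p$. We also take $c_0$ large enough that $1+\log S$, $1+\log T_0$, $\log_2T_1$ and $\log_2(1/\ell_0)$ are at most $L$.

### A.1 Exploration Phase

**Lemma A.1.** Suppose that in episodes $t=1,\dots,T$ we query a step-$h$ solver with $f_t$ and run the returned policy, where $f_1\ge\dots\ge f_{T+1}$ are chosen adaptively. Let $X_t=f_t(s_h)$ if episode $t$ is alive at step $h$, and $X_t=0$ otherwise. If $\sum_tX_t\le Q$ always, then whp
$$\max_\pi\langle d_h^\pi,f_{T+1}\rangle\le\frac w2+\frac{4(Q+L)}T.$$

*Proof.* By (3) and monotonicity, each $X_t$ has conditional mean at least $\frac12\max_\pi\langle d_h^\pi,f_{T+1}\rangle-\frac w4$. By (5), these means sum to at most $2Q+2L$. ∎

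**Lemma A.2 (failed audits).** At each step there are at most $SL$ completed repairs, and all repairs together use $O(SL^3/w)$ episodes. If (3) holds and the lower estimates satisfy (1), no repair aborts.

*Proof.* We always have $\ell_0\le\ell_{h+1}\le1$, so each state is doubled at most $L$ times. A repair that ends at $j$ uses $O(jL^2/w)$ episodes and doubles at least $j$ states. An aborted repair uses $O(SL^2/w)$ episodes and occurs at most once. This proves the first sentence.

Consider a failed audit with policy $\pi$, and write $d=d_{h+1}^\pi$ and $\ell=\ell_{h+1}$. By (3), $\langle d-8\ell,f\rangle>w$. Since $0\le f\le1$, the set $W=\{s'\in G_{h+1}:d(s')>8\ell(s')\}$ has $d$-mass more than $w$.

Because $\sum_{i\le S}1/i\le L$, there is an $i$ for which the $i$-th largest value of $d$ on $W$ is at least $w/(iL)$. Let $j$ be the power of two in $(i/2,i]$. At least $j$ states of $W$ have $d\ge w/(2jL)$. In round $j$, inequality (1) gives, at each of them,
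$$\underline d\ge\frac d2-\frac w{8jL}\ge\frac d4>2\ell.$$
So the repair ends by round $j$. ∎

**Lemma A.3 (passed audits).** Suppose the ratio is large and (3) holds. On the intersection of one whp event per audit, the final $b_h$ and $\ell_{h+1}$ satisfy, for all $s\in G_h$, $a$ and $\pi$,
$$\sum_{s'\in G_{h+1}}\frac{R_h(s'|s,a)\min\{d_{h+1}^\pi(s'),w\}}{m_{h+1}(s')\,\ell_{h+1}(s')}\le128\sum_{s'\in G_{h+1}}\frac{\mathbb P_h(s'|s,a)}{m_{h+1}(s')}+\frac{64L(w+\ell_0)}{\gamma\ell_0\,b_h(s)}.\tag{6}$$

*Proof.* If $b_h(s)=1$, the left side is at most $w/(\gamma\ell_0)$, so (6) holds. Increasing $\ell_{h+1}$ preserves (6). It therefore suffices to prove (6) whenever $b_h(s)$ is doubled.

Condition on everything read before the buffers of $s$ are opened. This fixes $\ell=\ell_{h+1}$, $\omega$, and the proposed new value $b=2b_h(s)$. The entries of the buffer of $(s,a)$ are still i.i.d. from $P=\mathbb P_h(\cdot|s,a)$. Restrict all vectors to $G_{h+1}$, and let $R=\min\{P,1/b\}$. Since $\Pr(s'\in B)=1-(1-P(s'))^b$,
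$$\tfrac12bR(s')\le\Pr(s'\in B)\le bP(s').$$

Let $\bar\pi$ attain $\Theta=\max_\pi\langle R,\ \omega\min\{d_{h+1}^\pi,w\}\rangle$. This policy does not depend on $B$. Apply (5), after rescaling, to two sums over $B$. The first has terms $\omega\min\{d^{\bar\pi}_{h+1},w\}\le w$. The second has terms $\omega\ell\le\ell_0$. Whp,
$$\tfrac12b\,\Theta\le2\langle d_{h+1}^{\bar\pi},f\rangle+2Lw,\qquad\langle\ell,f\rangle\le2b\langle P,\omega\ell\rangle+L\ell_0.$$

If the audit passes, (3) gives $\langle d_{h+1}^{\bar\pi},f\rangle\le2z+w/2\le16\langle\ell,f\rangle+3w$. Combining the three inequalities,
$$\Theta\le128\langle P,\omega\ell\rangle+\frac{64L\ell_0+12w+4Lw}{b}\le128\langle P,\omega\ell\rangle+\frac{64L(w+\ell_0)}b.$$
Dividing by $\gamma\ell_0$ gives (6). ∎

*Proof of Theorem 3.3.*

**Part 1.** The claim is immediate for $h=1$. If it holds before step $h$, then Proposition 3.7 makes the step-$h$ solver valid. In Stage I, the values collected at any one state form a harmonic sum, so Lemma A.1 applies with $Q=SL$. Since $w\le\gamma S$, the final counts satisfy
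$$\sum_s\frac{d_h^\pi(s)}{1+N(s)}\le9\gamma S\quad\text{for all }\pi.$$
Outside $G_h$ we have $1+N\le8L$, so the mass there is at most $72L\gamma S$. On $G_h$ we have $1/m_h\le16L/(\gamma(1+N))$, so $\sum_{G_h}d_h^\pi/m_h\le144LS$.

Finally, (5) gives $N(s)\le2T_0d_h^{\mu_h}(s)+L$. As $T_0\le2L/\gamma$, every $s\in G_h$ has $d_h^{\mu_h}(s)\ge N(s)/(4T_0)\ge m_h(s)\ge\gamma$.

**Part 2.** If $b_h(s)>1$, the estimates come from $\Gamma b_h(s)$ fresh samples, and (1) gives $(1-\zeta)\mathbb P_h-1/b_h(s)\le\underline{\mathbb P}_h\le\mathbb P_h$. Here the union bound runs over all opened buffers, whether or not their audits pass. Together with $\underline{\mathbb P}_h\ge0$, which also settles the case $b_h(s)=1$, this proves the first claim.

For the second claim, filling the buffers of one state contributes $2\Gamma A$ to the sum in Lemma A.1. At most $SL$ fillings end in a doubling, at most $SL$ end in a completed repair, and at most $S$ remain. So we may take $Q=6\Gamma SAL$, and the choice of $T_1$ gives
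$$\sum_{s\in G_h}\frac{d_h^\pi(s)}{b_h(s)}\le w\quad\text{for all }\pi.\tag{7}$$
Hence every entry of $u_{h+1}^\pi$ is at most $w$.

**Part 3.** The value $\ell_h(s)$ is doubled only when its new value is at most a lower estimate of $d_h^{\pi_{h,s}}(s)$. Apply (1).

**Part 4.** By (2) and (7), $u_{h+1}^\pi\le\min\{d_{h+1}^\pi,w\}$. Multiply (6) by $d_h^\pi(s,a)$ and sum over $s\in G_h$ and $a$. Using (2), (7) and part 1,
$$\sum_{s'\in G_{h+1}}\frac{u_{h+1}^\pi(s')^2}{m_{h+1}(s')\ell_{h+1}(s')}\le128\kappa S+\frac{64Lw}\gamma+\frac{64Lw^2}{\gamma\ell_0}\le136^2LS+\frac{\alpha^2}{64H^2}.$$
The last step uses $w\le\gamma S$ and $w^2=\gamma^2\alpha S$. For large ratios, $136^2LS\le\alpha^2/(64H^2)$, which proves the claim.

**Cost.** The solvers use $O(H^5L^5SA/w)$ episodes. Stage I uses $HT_0=O(HLS/w)$ more. Stage II uses $HT_1=O(H^2L^2SA/(\eta w))$, plus $O(HSL^3/w)$ for repairs. By Lemma A.2, no repair aborts. ∎

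### A.2 Planning Phase

*Proof of Lemma 3.5.* Drop the superscript $\pi^\star$, and let $\bar r_h=\sum_{s\in G_h,a}d_h(s,a)r_h(s,a)$. By the cover property, the probability that some $s_h$ lies outside $G_h$ is at most $H\kappa\gamma S$. Therefore
$$V^\star(r)\le\sum_h\bar r_h+H^2\kappa\gamma S\le\sum_h\bar r_h+\frac\epsilon4.$$
The definition of $\underline V_h$, part 2 of Theorem 3.3, and (2) give
$$\langle d_h,\underline V_h\rangle\ge\bar r_h+(1-\zeta)\langle d_{h+1},\underline V_{h+1}\rangle-\langle u_{h+1},\underline V_{h+1}\rangle,$$
where the last two terms vanish for $h=H$. Unrolling yields $\underline V_1(s_1)\ge(1-\zeta)^H\sum_h\bar r_h-E$. To finish, note that $(1-\zeta)^H\ge1-H\zeta=1/(1+\eta)$. ∎

### A.3 Proof of Theorem 3.1

Correctness follows from Theorems 3.3 and 3.4.

For small ratios, $1/w=O(H^4LS/(\alpha\epsilon))$. Moreover $\alpha\ge\alpha-1+\epsilon$ and $\eta\alpha\ge(\alpha-1+\epsilon)/(4H)$. Substituting into Theorem 3.3 gives the first budget.

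For large ratios, $\eta=1/3$ and $1/w=O(H^3L\sqrt{S/\alpha}/\epsilon)$. This gives the second budget, which is at most the first because $\alpha\le S$.

Every step of both algorithms runs in polynomial time. ∎

### A.4 The Reusable Solver

*Proof of Lemma 3.6.* Set
$$\lambda=\frac\xi{10},\qquad\rho=\frac\tau{8\Lambda},\qquad\beta=\frac{\lambda^3}{80\Lambda^2},\qquad n=\frac{2\Lambda}{\beta\rho}.$$
For large $c_1$, we have $\log(S/\rho)\le\Lambda$ and $2^{-\Lambda}\le\rho$.

**The estimator.** Each state has a level, initially $1$, a weight $y(s)$, initially $\rho/S$, and a charge, initially $0$.

Given a query $f$, go through $j=1,\dots,\Lambda$, and let $g_j=f\cdot\mathbf 1\{\text{level}=j\}$. Run two tests on $g=g_j$. Each test draws a fresh standard logistic variable $Z$ and computes $\tilde P=(N(g)+Z/\beta)/n$.

- The *up test* fires if $\tilde P>(1+4\lambda)y(g)+2\rho$.
- The *down test* fires if $\tilde P<(1-4\lambda)y(g)-2\rho$.

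When a test fires, multiply each $y(s)$ by $1+\lambda g(s)$ for an up test, or by $1-\lambda g(s)$ for a down test. Add $g(s)$ to the charge of $s$. Each state whose charge has reached $2\Lambda/\lambda^2$ moves to the next level, with its weight and charge reset. Then restart the query.

If no test fires, let $Y=\sum_jy(g_j)$ and answer $((1-4\lambda)Y-3\Lambda\rho)/(1+\lambda)$, clipped to $[0,1]$. The estimator gives up if it needs more than $J'=2\Lambda(J+4\Lambda^2/(\lambda^2\rho))$ tests in total.

**Step 1: stability.** Fix the randomness of the questioner. The *transcript*, meaning the sequence of firing indicators $F_t$, then determines all answers, all thresholds, and the function $g^{(t)}$ used in each test $t$.

Given $N$ and the past, test $t$ fires with probability $p_t=\sigma(x_t)$, where $\sigma$ is the logistic function. Replacing $N$ by $N'=N\pm e_s$ shifts $x_t$ by at most $\beta g^{(t)}(s)$. We have $|(\log\sigma)'|\le1$ and $|(\log(1-\sigma))'|=\sigma$, and $\sigma$ changes by a factor of at most $e^\beta\le2$ over such a shift. So the log-likelihood ratio of a transcript under $N$ and $N'$ is at most
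$$\beta\sum_tg^{(t)}(s)(F_t+2p_t).$$

The sum $\sum_tg^{(t)}(s)F_t$ is the total charge that $s$ ever receives, which is at most $3\Lambda^2/\lambda^2$. Apply (5) with $\Lambda$ in place of $L$. Except with probability $e^{-\Lambda}$ under $N$, the display is at most $19\beta\Lambda^2/\lambda^2\le\lambda/4$. Hence every $[0,1]$-valued function $\psi$ of the transcript satisfies
$$\mathbb E[\psi\mid N]\le e^{\lambda/4}\,\mathbb E[\psi\mid N']+e^{-\Lambda}.\tag{8}$$

**Step 2: every test is accurate.** Fix $t\le J'$. Let $g=g^{(t)}$, or $g=0$ if there is no such test. Put $X=N(g)$ and $\nu=nP(g)$, both of which are random. For integers $i\ge0$, define
$$\mathcal E_i=\{X>(1+\lambda)\nu+i\},\qquad\mathcal E_i'=\{\nu>(1+\lambda)(X+i)\}.$$
We use the Poisson identity $\mathbb E[N(s)\Psi(N)]=nP(s)\,\mathbb E[\Psi(N+e_s)]$. For a fixed transcript, adding $e_s$ raises $X$ by at most one. The identity followed by (8) gives
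$$\Pr(\mathcal E_{i+1})\le\sum_s\mathbb E\Big[\frac{N(s)g(s)\mathbf 1_{\mathcal E_{i+1}}}{(1+\lambda)\nu+1}\Big]\le e^{\lambda/4}\,\mathbb E\Big[\frac{\nu\,\mathbf 1_{\mathcal E_i}}{(1+\lambda)\nu+1}\Big]+ne^{-\Lambda}.$$
On $\mathcal E'_{i+1}$ we have $\nu>1$. So (8) followed by the identity gives
$$\Pr(\mathcal E'_{i+1})=\sum_snP(s)\,\mathbb E\Big[\frac{g(s)}\nu\mathbf 1_{\mathcal E'_{i+1}}\Big]\le e^{\lambda/4}\,\mathbb E\Big[\frac X\nu\mathbf 1_{\mathcal E'_i}\Big]+ne^{-\Lambda}.$$

In both displays, the final fraction is at most $1/(1+\lambda)\le e^{-\lambda/2}$ on the indicated event. Thus $\Pr(\mathcal E_{i+1})\le e^{-\lambda/4}\Pr(\mathcal E_i)+ne^{-\Lambda}$, and likewise for $\mathcal E'$. At $i_0=\lceil4\Lambda/\lambda\rceil\le\Lambda/\beta$, both probabilities are at most $(1+i_0n)e^{-\Lambda}$.

Also $\Pr(|Z|>\Lambda)\le2e^{-\Lambda}$. For large $c_1$, a union bound over the $J'$ tests shows that, with probability at least $1-\delta$, every test has
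$$|\tilde P-P(g)|\le\lambda P(g)+\rho.\tag{9}$$
The rest of the proof is deterministic given (9).

**Step 3: few tests fire.** Let $\mathcal S_j$ be the set of states that ever occupy level $j$. For $j\le\Lambda$, consider
$$\Phi=\sum_{s\in\mathcal S_j}\Big(P(s)\log\frac{P(s)}{y(s)}-P(s)+y(s)\Big)\ge0.$$
Here $y(s)$ means the level-$j$ weight, taken to be $\rho/S$ before $s$ enters the level and frozen when it leaves. Initially $\Phi\le\Lambda P(\mathcal S_j)+\rho$. We use $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$.

- If an up test fires at level $j$, then (9) gives $P(g)\ge\rho/2$ and $y(g)\le(1-2\lambda)P(g)$. The change in $\Phi$ is at most $-\lambda(1-\lambda)P(g)+\lambda y(g)\le-\lambda^2P(g)$.
- If a down test fires, then (9) gives $y(g)\ge(1+3\lambda)P(g)+\rho$. The change is at most $\lambda(1+\lambda)P(g)-\lambda y(g)\le-2\lambda^2P(g)-\lambda\rho$.

Each firing therefore lowers $\Phi$ by at least $\lambda^2\max\{P(g),\rho/2\}$. So each level has at most $4\Lambda/(\lambda^2\rho)$ firings, and the estimator never gives up.

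A state leaves level $j$ only with full charge. Hence
$$\frac{2\Lambda}{\lambda^2}P(\mathcal S_{j+1})\le\sum_{\text{firings at level }j}P(g)\le\frac{\Lambda P(\mathcal S_j)+\rho}{\lambda^2}.$$
This gives $P(\mathcal S_{j+1})\le(P(\mathcal S_j)+\rho)/2$, and so $P(\mathcal S_{\Lambda+1})\le2^{-\Lambda}+\rho\le2\rho$.

**Step 4: the answers.** When no test fires, (9) gives, for every $j$,
$$(1-4\lambda)y(g_j)-3\rho\le(1+\lambda)P(g_j),\qquad(1-\lambda)P(g_j)\le(1+4\lambda)y(g_j)+3\rho.$$
Sum over $j$, and use $P(f)-2\rho\le\sum_jP(g_j)\le P(f)$. The first inequality shows that the answer is at most $P(f)$. The second shows that it is at least
$$\frac{(1-4\lambda)(1-\lambda)}{(1+4\lambda)(1+\lambda)}P(f)-8\Lambda\rho\ge(1-\xi)P(f)-\tau.\qquad∎$$

*Proof of Proposition 3.7.* Give each triple $(h,s,a)$ with $s\in G_h$ its own estimator for $\mathbb P_h(\cdot|s,a)$, with
$$\xi=\frac1{2H},\qquad\tau=\tau_h(s)=\frac w{4H\kappa S\,m_h(s)},\qquad\delta=e^{-L},\qquad J=H(T_0+2T_1).$$
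Algorithm 1 makes at most $J$ solver queries, and $\Lambda=O(L)$. The estimator needs the counts of $\mathrm{Poi}(n)$ independent transitions, where $n=O(H^4L^5S\,m_h(s)/w)$.

For each $a$, run $\mu_h$ followed by $a$ for a large constant times $H^4L^5S/w$ episodes. Whp the Poisson variable is at most $2n+L$. Since $m_h(s)\le d_h^{\mu_h}(s)$ and $Sm_h(s)\ge w$, inequality (5) shows that whp this many episodes arrive at $s$. If too few arrive, we abort.

These transitions can be regarded as drawn in advance, and the rest of the algorithm sees them only through the estimator's answers. So Lemma 3.6 applies to each estimator.

To answer a query $f$ at step $h+1$, set $U_{h+1}=f$. For $i=h,\dots,1$ and $s\in G_i$, let $U_i(s)$ be the largest answer to the query $U_{i+1}$ among the estimators $(i,s,a)$, and let $\pi_i(s)$ be a maximizing action. Set $U_i=0$ outside $G_i$. Return $\pi$ and $z=U_1(s_1)$.

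Answers never exceed the truth, so $\langle d_i^\pi,U_i\rangle\le\langle d_{i+1}^\pi,U_{i+1}\rangle$. This gives $z\le\langle d_{h+1}^\pi,f\rangle$. For any $\pi'$, equation (2) gives
$$\langle d_i^{\pi'},U_i\rangle\ge(1-\xi)\langle d_{i+1}^{\pi'},U_{i+1}\rangle-\sum_{s\in G_i}d_i^{\pi'}(s)\tau_i(s).$$
The last sum is at most $w/(4H)$ by the cover property. Unrolling and using $(1-\xi)^H\ge\frac12$ proves (3). ∎

## Appendix B: Proof of the Lower Bound

Fix a reward $r_g$. The *hit rate* of an arm is the probability that its outcome is rewarded, given that it avoids the sink. Let $\pi(x)$ be the probability that $\pi$ plays arm $x$. This is the same in all our instances, because the tree is deterministic. The value of $\pi$ is $\theta H'=5\epsilon$ times its average hit rate.

Suppose that an arm $x^\star$ satisfies:

- (a) $x^\star$ has hit rate at least $\frac12$;
- (b) every other arm has hit rate at most $2/q$;
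- (c) $\hat\pi_{r_g}(x^\star)\le10/M$.

Since $q\ge16\alpha$, and $M\ge80\alpha$ for large $C$,
$$V^\star(r_g)-\alpha V^{\hat\pi_{r_g}}(r_g)\ge5\epsilon\Big(\frac12-\frac18-\frac18\Big)>\epsilon.$$
So the algorithm fails. It suffices to find a distribution over instances under which it fails with probability more than $\frac12$. Below, the *history* includes the algorithm's random seed.

### B.1 Proof of Lemma 4.2

Suppose $K\le Mk/(20\theta)$. Give the arms independent uniform colorings $\phi_x$. Call $(x,i)$ *revealed* if arm $x$ produced an outcome with index $i$ during exploration. Given the history, the unrevealed values $\phi_x(i)$ are independent and uniform.

Draw $x^\star$ uniformly and independently. Let $g(i)=\phi_{x^\star}(i)$ if $(x^\star,i)$ is unrevealed, and let $g(i)$ be a fresh uniform color otherwise. Then $g$ is uniform given the history, $x^\star$, and the other colorings. In particular, $x^\star$ is independent of the pair (history, $g$).

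The expected number of revealed indices of $x^\star$ is at most $K\theta/M\le k/20$. By Markov's inequality, (a) fails with probability at most $0.1$.

Every other arm agrees with $g$ on $\mathrm{Bin}(k,1/q)$ indices, so (b) fails with probability at most $Me^{-k/(3q)}$. This is at most $0.1$, because $k/q=\Omega(S/\alpha^2)=\Omega(C^2\log(SA))$.

By independence, $\mathbb E\,\hat\pi_{r_g}(x^\star)=1/M$. So (c) fails with probability at most $0.1$.

The algorithm therefore fails with probability at least $0.7$. ∎

### B.2 Proof of Lemma 4.3

Let $t=\sqrt k/3$, and suppose $K\le Mt/(10\theta)$. We compare two experiments.

In the *planted* experiment, a uniformly random arm $x^\star$ has a uniformly random coloring $\phi$, and all other arms are uniform.

In the *null* experiment, all arms are uniform, and $x^\star$ and $g$ are uniform and independent of each other and of the history. Let $\mathcal D$ be the event that the outcomes produced by $x^\star$ have distinct indices. On $\mathcal D$, define $\phi(i)$ to be the observed color at these indices, and $g(i)$ elsewhere.

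Restricted to $\mathcal D$, the triple (history, $x^\star$, $\phi$) has the same law in both experiments. To see this, fix a history in which $x^\star$ produced $j$ outcomes with distinct indices, and a coloring $\phi$ consistent with them. Together, these $j$ colors and $\phi$ contribute a factor $q^{-k}$ to the planted likelihood and $q^{-j}q^{-(k-j)}$ to the null likelihood. All other factors agree.

The triple determines whether the output fails for some reward in the planted MDP given by $(x^\star,\phi)$. So we may lower-bound the failure probability within the null experiment, where:

- $x^\star$ produces more than $t$ outcomes with probability at most $K\theta/(Mt)\le0.1$;
- its first $\lfloor t\rfloor$ outcomes repeat an index with probability at most $t^2/(2k)<0.1$;
- (c) fails with probability at most $0.1$, since $x^\star$ is independent of (history, $g$).

Outside these events, $\mathcal D$ and (c) hold. In the planted MDP given by $(x^\star,\phi)$, the arm $x^\star$ then has hit rate at least $1-t/k\ge\frac23$, and every other arm has hit rate $1/q$. So (a) and (b) hold as well, and the algorithm fails with probability at least $0.7$. ∎

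### B.3 Proof of Theorem 4.1

We have $M=\Omega(SA)$, $k=\Omega(S/\alpha)$ and $1/\theta=\Omega(H/\epsilon)$. Lemma 4.3 gives the first bound.

For the second, put $\Delta=\alpha-1+\epsilon$. If $\Delta\ge1/(8H)$, then $\alpha\le1+\Delta\le9H\Delta$, and Lemma 4.2 gives
$$K=\Omega\Big(\frac{HS^2A}{\alpha\epsilon}\Big)=\Omega\Big(\frac{S^2A}{\Delta\epsilon}\Big).$$

If $\Delta<1/(8H)$, we use Theorem 4.1 of Jin et al. (2020). In our terms, it gives an absolute constant $C'$ with the following property. For $A\ge2$, $S\ge C'\log_2A$, $H\ge C'\log_2S$ and $\epsilon'\le\min\{1/4,H/48\}$, every $(1,\epsilon',\frac12)$-correct algorithm uses $\Omega(S^2AH^2/\epsilon'^2)$ episodes in expectation on some MDP. This holds even for randomized, history-dependent policies.

Take any MDP $\mathcal M$ with $S-2$ states and horizon $H-1$. Add a start state that enters $\mathcal M$ with probability $\theta'=\epsilon/(\Delta H)\le1$, and otherwise moves to a new sink. Give the two new states zero reward. A policy that is $(\alpha,\epsilon)$-optimal in the enlarged MDP induces a policy in $\mathcal M$ with suboptimality at most
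$$(\alpha-1)H+\epsilon/\theta'\le2\Delta H\le\tfrac14.$$

Simulating the enlarged MDP thus gives a $(1,2\Delta H,\frac12)$-correct algorithm for $\mathcal M$ that uses at most $\theta'K$ episodes in expectation. For large $C$, the cited theorem applies and yields $\theta'K=\Omega(S^2A/\Delta^2)$. Hence $K=\Omega(S^2A/(\Delta\epsilon))$. ∎
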